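# Stabilization and Recurrent Bursts in Joint Identification and Control with Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear Gaussian system whose feedback gain is redesigned at every step from a least squares or pseudo-likelihood fit to noisy state measurements. Such fits are generally biased, and we ask whether the gain nevertheless ends up stabilizing. The input matrix is known and the parameter set is compact. The criterion is assumed to grow quadratically away from its minimizer, which we prove for least squares on convex sets. The average state energy is then bounded. If the unknown entries of the state matrix lie in one column, the gain converges almost surely to a stabilizing one, at every noise level. With two columns this can fail. In an explicit example with a stable plant and a deadbeat design, the gain is almost surely destabilizing infinitely often, and the state has bursts of order $\sqrt t$.

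## 1. INTRODUCTION

A controller that learns its own model depends on a loop of reasoning: a good estimate gives a stable system, and a stable system gives the data for a good estimate. Somarakis et al. (2020) propose such a scheme for linear systems whose state is measured in noise. They point out that their stabilization argument may be circular, and they leave the issue open.

Their setting has a second difficulty. The likelihood, called the $t$-MLE function, treats the equation error as independent of the current measurement. Both contain the same sensor noise, so the estimate is generally biased, and the bias depends on the gains applied earlier. Stabilization therefore cannot be deduced from consistency. We ask whether it takes place anyway. A guarantee turns out to depend on how the unknown entries are placed in the state matrix.

*Related Literature* Errors-in-variables bias is classical (Söderström, 2007), and Modares (2026) removes it in closed loop with instrumental variables. For correctly specified noise, least squares self-tuning control is stable and optimal (Guo and Chen, 1991; Liu, 2026). Under colored disturbances, the standard guarantee is bounded average energy (Ljung and Wittenmark, 1976; Praly et al., 1989). Gain bounds are known for other adaptation laws (Kjellqvist and Rantzer, 2022; Bartos et al., 2025). Energy bounds do not decide whether the gain in use is eventually stabilizing.

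The ODE method and simulation have shown that self-tuning estimates may oscillate (Åström et al., 1977). Classical bursting is caused by a lack of excitation (Anderson, 1985; Tsakalis, 1997), and Xu and Li (2019) destabilize a scalar least squares regulator with an adversarial disturbance. We know of no earlier proof that bursts of growing size recur almost surely under independent Gaussian noise, persistent excitation and no forgetting. The limits found below are analogues of Berk–Nash equilibria (Esponda and Pouzo, 2016), whose dynamics are studied by Esponda et al. (2019).

*Contribution* Under Assumptions 1 and 2 below, Theorem 4 bounds the average energy without presupposing stability. It is a version of the classical guarantee. The main results are Theorems 8 and 9.

Theorem 8 shows that, with one unknown column, the gain converges to a stabilizing one. This holds for every noise level and every Lipschitz design that stabilizes the candidate models. Theorem 9 shows that two unknown entries in different columns can produce endless bursts, of the largest order that Theorem 4 permits. It covers least squares, on an open set of plants, and a $t$-MLE with two unknown variances.

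## 2. NOTATIONS & DEFINITIONS

We write $\|\cdot\|$ for the Euclidean norm and $\rho(F)$ for the spectral radius. A matrix $F$ is Schur if $\rho(F)<1$. In that case $\mathcal L_F(Z)=\sum_{j\ge0}F^jZ(F^j)^T$, and otherwise we put $\mathcal L_F=0$. The letter $C$ denotes constants. Estimates $O(\cdot)$ hold along almost every sample path, with constants that may depend on the path.

Two standard facts are used throughout. An i.i.d. Gaussian sequence is $O(\sqrt{\log t})$. A martingale transform whose conditional variances sum to $O(t^{2a})$ on an event, with $a>0$, is $O(t^{a+\varepsilon})$ on that event for every $\varepsilon>0$.

## 3. PROBLEM SETUP

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=x_t+\xi_t,\qquad u_t=-K_ty_t+v_t, \tag{1}$$
with $x_0\in\mathbb R^n$ fixed and $B$ known. The sequences $w_t,\xi_t,v_t$ are independent, i.i.d., centered and Gaussian. Their covariances are $\Sigma\succ0$, $\Xi\succeq0$ and $V\succeq0$. Let $\mathcal G_t=\sigma(w_s,\xi_s,v_s:s<t)$.

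### *3.1 Identification Vector*

The candidate models are $A_\theta$, where $\theta$ ranges over a compact set $\Theta$ containing a point $\theta_*$ with $A_{\theta_*}=A$. The estimate $\theta_t$ is a measurable minimizer over $\Theta$ of
$$l_t(\theta)=\varphi(\theta)+\frac1t\sum_{s<t}r_s(\theta)^TW_\theta\, r_s(\theta),\qquad r_s(\theta)=y_{s+1}-A_\theta y_s-Bu_s. \tag{2}$$
Two choices are of interest.

* *Least squares:* $\varphi=0$, $W_\theta=W$ is constant, $\Theta$ is convex, and $\theta\mapsto A_\theta$ is affine and injective.
* *The $t$-MLE:* $\varphi=\log\det\Pi_\theta$ and $W_\theta=\Pi_\theta^{-1}$, where $\Pi_\theta=A_\theta\Xi A_\theta^T+\Xi+\Sigma_\theta$ and $\Sigma_{\theta_*}=\Sigma$.

### *3.2 Output Feedback Control*

The gain is $K_t=K(\theta_{t-1})$ for a design map $K$, with $\theta_{-1},\theta_0\in\Theta$ arbitrary. It is $\mathcal G_t$-measurable.

*Assumption 1.* The maps $A_\theta$, $K(\theta)$, $\varphi(\theta)$ and $W_\theta\succ0$ are Lipschitz on $\Theta$, and $A_\theta-BK(\theta)$ is Schur for every $\theta\in\Theta$.

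*Assumption 2.* There is $\ell>0$ such that, almost surely, for all large $t$,
$$l_t(\theta)\ge l_t(\theta_t)+\ell\|\theta-\theta_t\|^2\qquad\text{for all }\theta\in\Theta .$$

For the $t$-MLE on a convex set, Assumption 2 follows from the strong convexity hypothesis of Somarakis et al. (2020, Theorem 6). The proofs use the minimizing property of $\theta_t$ only for large $t$.

Define
$$F(\theta)=A-BK(\theta),\qquad Q(\theta)=\Sigma+B\big(V+K(\theta)\Xi K(\theta)^T\big)B^T,$$
and $P(\theta)=\mathcal L_{F(\theta)}(Q(\theta))$. With $F_t=F(\theta_{t-1})$ and $Q_t=Q(\theta_{t-1})$, the true closed loop is
$$x_{t+1}=F_tx_t+\eta_t,\qquad \eta_t=w_t+Bv_t-BK_t\xi_t .$$
The question is whether $\rho(F_t)<1$ for all large $t$.

## 4. PRELIMINARY RESULTS

### *4.1 Excitation and Average Energy*

*Lemma 3.* Under Assumption 1, least squares satisfies Assumption 2.

*Proof.* We use a small-ball argument, as in Simchowitz et al. (2018). Let $\Gamma_t=\sum_{s<t}y_sy_s^T$. The gains are bounded, so there is a deterministic $R>1$ with $\operatorname{tr}\Gamma_t\le R^{2t}$ for large $t$.

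Fix a unit vector $a$. Given $\mathcal G_s,\xi_s,v_s$, the variable $a^Ty_{s+1}$ is Gaussian with variance at least $\sigma=\lambda_{\min}(\Sigma)$. The exponential Markov inequality gives, for $\lambda>0$,
$$\mathbb P(a^T\Gamma_ta\le t/\lambda)\le e^t(1+2\lambda\sigma)^{-(t-1)/2}.$$
The unit sphere has an $R^{-t}$-net with at most $(3R^t)^n$ points. For large $\lambda$ the union bound over this net is summable in $t$. Hence $\lambda_{\min}(\Gamma_t)^{1/2}\ge\sqrt{t/\lambda}-1$ eventually. Thus $l_t$ is eventually uniformly strongly convex on the convex set $\Theta$. ∎

Assumptions 1 and 2 are in force for the rest of Sections 4 and 5. Put $X_t=\frac1t\sum_{s<t}x_sx_s^T$.

*Theorem 4.* There is a deterministic $C_0$ with $\limsup_t\operatorname{tr}X_t\le C_0$ almost surely.

*Proof.* We telescope the optimal loss, as in the analysis of follow-the-leader methods. Adding a constant, assume $\varphi\ge0$, and let $W_\theta\succeq c_0I$ with $c_0>0$. For large $t$,
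$$(t+1)\,l_{t+1}(\theta_{t+1})\ge t\,l_t(\theta_t)+\ell t\|\theta_{t+1}-\theta_t\|^2+c_0\|r_t(\theta_{t+1})\|^2 .$$
The equation error $e_t=r_t(\theta_*)=w_t+\xi_{t+1}-A\xi_t$ is stationary and ergodic, so $l_t(\theta_t)\le l_t(\theta_*)\le C$ eventually. Therefore, for large $t$,
$$\sum_{s<t}\Big(s\|\theta_{s+1}-\theta_s\|^2+\|r_s(\theta_{s+1})\|^2\Big)\le Ct. \tag{3}$$
Now write
$$y_{t+1}=\Phi_ty_t+Bv_t+r_t(\theta_{t+1}),\qquad \Phi_t=A_{\theta_{t+1}}-BK(\theta_{t-1}).$$
By compactness there is $k\ge2$ with $\|(A_\theta-BK(\theta))^k\|\le1/4$ on $\Theta$. So there is $\delta>0$ such that a product of $k$ consecutive $\Phi_t$ has norm at most $1/2$ whenever all the increments of $\theta$ involved are at most $\delta$.

By (3), each late interval $[t,2t)$ contains at most $C$ increments larger than $\delta$. A late interval $[a,b)$ thus contains at most $C(1+(b-a)/a)$ of them. Split it into blocks of length $k$. Each large increment affects at most two blocks, so for large $a$,
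$$\|\Phi_{b-1}\cdots\Phi_a\|\le C\gamma^{b-a}$$
with deterministic $C$ and $\gamma<1$. By (3), $\sum_{s<t}\|y_s\|^2\le Ct$ eventually. Since $x_s=y_s-\xi_s$, the claim follows. ∎

For least squares with fixed design matrices $A_\theta-BK(\theta)$, all constants in these two proofs are locally uniform in $(A,\Sigma,\Xi,V)$.

### *4.2 The Limit of the Criterion*

Define
$$J(\theta,X)=\varphi(\theta)+\operatorname{tr}W_\theta\big[(A-A_\theta)X(A-A_\theta)^T+A_\theta\Xi A_\theta^T+\Xi+\Sigma\big].$$

*Proposition 5.* We have $\sup_\theta|l_t(\theta)-J(\theta,X_t)|=O(t^{-0.4})$. Moreover, uniformly over all $X$ and all minimizers $\vartheta$ of $J(\cdot,X)$,
$$\ell\|\theta_t-\vartheta\|^2\le2\sup_\theta|J(\theta,X_t)-J(\theta,X)|+O(t^{-0.4}). \tag{4}$$

*Proof.* Expand (2) using $r_s(\theta)=(A-A_\theta)x_s+w_s+\xi_{s+1}-A_\theta\xi_s$. The centered terms are combinations, with bounded coefficients, of finitely many martingales that do not depend on $\theta$. Their conditional variances sum to $O(t)$ by Theorem 4. This proves the first claim, and Assumption 2 at $\theta=\vartheta$ gives (4). ∎

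For the $t$-MLE with a differentiable parametrization, and for every $X$,
$$\partial_iJ(\theta_*,X)=2\operatorname{tr}\big(\Pi_{\theta_*}^{-1}A\,\Xi\,(\partial_iA_{\theta_*})^T\big).$$
If $\theta_*$ is interior and this gradient is nonzero, then $\theta_*$ is not even a limit point of $\theta_t$. The cause is the correlation $\mathbb E[e_ty_t^T]=-A\Xi$, which the conditional law in Proposition 2 of Somarakis et al. (2020) omits.

### *4.3 State Statistics*

Squaring the closed loop gives
$$x_{t+1}x_{t+1}^T=F_tx_tx_t^TF_t^T+Q_t+D_{t+1}, \tag{5}$$
where $D_{t+1}=F_tx_t\eta_t^T+\eta_tx_t^TF_t^T+\eta_t\eta_t^T-Q_t$ is a martingale difference. By Theorem 4, $\sum_{s\le t}D_s=O(t^{0.6})$.

*Lemma 6.* Almost surely the following holds. Let $[a_k,b_k)$ be windows with $a_k\to\infty$ and $b_k-a_k\ge b_k^{2/3}$. Suppose that on them $\theta_{t-1}\to\bar\theta$ uniformly and the averages of $\|x_t\|^2$ are bounded. Then $F(\bar\theta)$ is Schur.

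*Proof.* Choose one time in the first quarter of each window and one in the last quarter, with $\|x_t\|$ bounded at both. Average (5) between these times and pass to a subsequence. The boundary and martingale terms vanish. We obtain $Z\succeq0$ with $Z=F(\bar\theta)ZF(\bar\theta)^T+Q(\bar\theta)$. Since $Q(\bar\theta)\succ0$, the matrix $F(\bar\theta)$ is Schur. ∎

*Lemma 7.* On the event that $\limsup\rho(F_t)<1$ and $\|x_t\|^2=O(\log t)$, we have $\|\theta_{t+1}-\theta_t\|=O(t^{-1}\log t)$ and
$$\sum_{s<t}\big(x_sx_s^T-P(\theta_{s-1})\big)=\sum_{s<t}\mathcal L_{F_s}(D_{s+1})+O(\log^3t)=O(t^{0.6}). \tag{6}$$

*Proof.* The new summand $(t+1)l_{t+1}-t\,l_t$ has Lipschitz constant $O(\log t)$. Since $\theta_{t+1}$ minimizes $l_{t+1}$,
$$\ell t\|\theta_{t+1}-\theta_t\|^2\le t\big(l_t(\theta_{t+1})-l_t(\theta_t)\big)\le O(\log t)\|\theta_{t+1}-\theta_t\|.$$
For large $s$, applying $\mathcal L_{F_s}$ to (5) gives
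$$x_sx_s^T-P(\theta_{s-1})=\mathcal L_{F_s}(D_{s+1})+\mathcal L_{F_s}\big(x_sx_s^T-x_{s+1}x_{s+1}^T\big).$$
Sum the last term by parts, using $\|\mathcal L_{F_s}-\mathcal L_{F_{s-1}}\|=O(s^{-1}\log s)$. ∎

## 5. ASYMPTOTIC STABILIZATION WITH ONE UNKNOWN COLUMN

*Theorem 8.* Let Assumptions 1 and 2 hold. Suppose that $A-A_\theta=d_\theta c^T$ on $\Theta$ for a fixed vector $c\ne0$. Then, almost surely:

i. $\theta_t$ converges to a possibly random limit $\theta_\infty$, and $\rho(A-BK(\theta_\infty))<1$;

ii. $\|x_t\|=O(\sqrt{\log t})$ and $X_t\to P(\theta_\infty)$;

iii. $\theta_\infty$ minimizes $J(\cdot,P(\theta_\infty))$.

The hypothesis holds when all unknown entries of $A$ lie in one column. Entries of $\Sigma$ may be unknown as well, and $\Xi$ may be arbitrarily large.

The idea is that the estimate is governed by one empirical second moment. This moment can rise quickly, but it can fall only through levels at which the loop is stable.

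*Proof.* Here $J(\theta,X)$ depends on $X$ only through $p=c^TXc$. Let $\vartheta(p)$ be a minimizer and put $p_t=c^TX_tc$. By (4),
$$\|\theta_t-\vartheta(p)\|^2\le C|p_t-p|+O(t^{-0.4}). \tag{7}$$
The sequence $p_t$ is bounded and $p_{t+1}\ge\frac t{t+1}p_t$. Its limit set is therefore a compact interval $I$. By (7), $\vartheta$ is continuous on $I$.

*Step 1: $F(\vartheta(p))$ is Schur for every $p\in I$.* Let $t_{k+1}=t_k+\lceil t_k^{3/4}\rceil$, and let $E_k$ be the average of $(c^Tx_s)^2$ over $[t_k,t_{k+1})$. Then
$$p_{t_{k+1}}-p_{t_k}=(1-t_k/t_{k+1})(E_k-p_{t_k}).$$
We claim that along some subsequence $p_{t_k}\to p$ and $E_k\le p+1$.

Otherwise there is $\varepsilon\in(0,1/2)$ such that, for large $k$, the increment is at least $\frac12(1-t_k/t_{k+1})$ whenever $|p_{t_k}-p|<\varepsilon$. These lower bounds have a divergent sum, and downward steps tend to zero. So $p_{t_k}$ eventually stays at or below $p-\varepsilon$, or stays above $p+\varepsilon/2$. Within a block, $p_{t_k}-o(1)\le p_t\le p_{t_{k+1}}+o(1)$. This contradicts $p\in I$.

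On the selected blocks $p_t\to p$ uniformly, so $\theta_t\to\vartheta(p)$ uniformly. Write
$$x_{t+1}=\big(A_{\theta_{t-1}}-BK(\theta_{t-1})\big)x_t+d_{\theta_{t-1}}c^Tx_t+\eta_t .$$
The matrix in parentheses tends to a fixed Schur matrix. The last two terms have bounded mean square on the blocks. The initial state is $O(\sqrt{t_k})$ and is forgotten exponentially. Hence $\|x_t\|^2$ has bounded average on the second half of each selected block, and Lemma 6 applies.

By compactness of $I$ and (7), $\limsup\rho(F_t)<1$.

*Step 2: there are no bursts.* Choose $k$ such that $\|F(\vartheta(p))^k\|\max_\Theta\|F(\theta)\|\le1/4$ for all $p\in I$. By Theorem 4, there are arbitrarily large $t$ with $\|x_t\|\le t^{1/4}$.

At such a time the next $k$ states are $O(t^{1/4})$, so $p_{t+j}-p_t=o(1)$ for $j\le k$. By (7), $F_{t+1},\dots,F_{t+k}$ lie within $o(1)$ of a single matrix $F(\vartheta(p))$ with $p\in I$. Thus
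$$\|x_{t+k+1}\|\le\tfrac12\|x_t\|+O(\sqrt{\log t}).$$
In particular, the bound $\|x_t\|\le t^{1/4}$ propagates to time $t+k+1$. Iterating gives $\|x_t\|=O(\sqrt{\log t})$.

*Step 3: convergence.* The function $\chi(p)=c^TP(\vartheta(p))c-p$ is continuous on $I$. Put
$$b_t=\frac{c^T\big(x_tx_t^T-P(\theta_{t-1})\big)c}{t+1}.$$
By (6) and summation by parts, $\sum b_t$ converges. By (7), whenever $p_t\in I$,
$$p_{t+1}-p_t=\frac{\chi(p_t)}{t+1}+b_t+O(t^{-1.2}).$$
Suppose $I$ has an interior. Choose a nondegenerate subinterval of the interior on which $\chi\ge0$ throughout or $\chi\le0$ throughout. The steps of $p_t$ tend to zero, so the recursion forbids late crossings of this subinterval in one direction. But it is crossed infinitely often in both directions.

Hence $I$ is a point. The remaining claims follow from (6) and (7). ∎

## 6. RECURRENT BURSTS WITH TWO UNKNOWN COLUMNS

### *6.1 The Model*

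Let $n=4$, $B=I$ and $\theta=(\alpha,\beta)$. Put
$$A_\theta=\begin{bmatrix}0&\alpha&0&1\\ \beta&0&1&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad N=\begin{bmatrix}0&14&0&1\\0&0&1&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad K(\theta)=A_\theta-N .$$
The true parameter is $\theta_*=(0,1)$. Take $\Sigma=I/8$, $V=0$ and
$$\xi_t=(\xi_{1,t},\ \xi_{2,t},\ \xi_{1,t},\ -30\,\xi_{2,t})^T,$$
with $\xi_{1,t},\xi_{2,t}$ independent standard normal variables.

Every candidate model is controllable, and every designed closed loop equals the nilpotent matrix $N$. The plant $A$ is itself nilpotent.

*Theorem 9.* Use either of the following estimators:

(a) least squares with $W=I$ on the ball $\|\theta\|\le31$;

(b) the $t$-MLE of $(\alpha,\beta,\Sigma_{11},\Sigma_{22})$ on $[-31,31]^2\times[\frac1{16},226]^2$.

Then, almost surely, the average energy is bounded, the estimate does not converge, and
$$0<\limsup_{t\to\infty}\frac{\|x_t\|^2}{t}<\infty,\qquad \limsup_{t\to\infty}\rho(A-BK_t)>1 .$$
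In case (a) the same holds for every $(A,\Sigma,\Xi,V)$ sufficiently close to the data above. There $N$ is kept fixed, and $A_\theta$ is $A$ with its entries $(1,2)$ and $(2,1)$ replaced by $\alpha$ and $\beta$.

The neighborhood contains plants with $\Xi\succ0$ and $V\succ0$. The theorem also gives $\limsup\frac1t\sum_{s<t}\|x_s\|^k=\infty$ for every $k>2$, so the exponent in Theorem 4 is sharp.

We call the displayed data *nominal* and nearby data *perturbed*. Let $z_t=(p_t,q_t)$, where $p_t=(X_t)_{22}$ and $q_t=(X_t)_{11}$.

### *6.2 Reduction of the t-MLE*

*Lemma 10.* In case (b), for large $t$, the pair $(\alpha_t,\beta_t)$ is the least squares estimate on $[-31,31]^2$ for a constant weight $W\succ0$ whose upper left $2\times2$ block is $I$.

*Proof.* The matrix $\Pi_\theta$ is block diagonal over the index pairs $\{1,3\}$ and $\{2,4\}$. The numbers $k_1=\Pi_{13}/\Pi_{33}$ and $k_2=\Pi_{24}/\Pi_{44}$ do not depend on $\theta$. Up to terms free of $\theta$,
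$$l_t=\sum_{i=1}^2\big(\log\pi_i+R_i/\pi_i\big).$$
Here $R_1(\alpha)$ and $R_2(\beta)$ are the time averages of $(r_1-k_1r_3)^2$ and $(r_2-k_2r_4)^2$, with subscripts denoting components. Writing $\hat\Sigma_{ii}$ for the candidate variances,
$$\pi_1=(\alpha-30)^2+\hat\Sigma_{11}+c_1,\qquad\pi_2=(\beta+1)^2+\hat\Sigma_{22}+c_2,$$
with constants $c_i\ge0$. If the $\pi_i>0$ are left free, the minimum is attained exactly when $\alpha,\beta$ minimize $R_1,R_2$ and $\pi_i=\min R_i$. We check that this point eventually lies in $\Theta$.

The cross terms in $R_1$ involve sums $\sum_{s<t}x_{2,s}g_s$, with $g_s$ Gaussian and independent of the past. These are time-changed Brownian motions, and $tp_t$ grows at most exponentially. By the law of the iterated logarithm they are $O(1+\sqrt{tp_t\log t})$. Hence, uniformly in $\alpha$,
$$R_1(\alpha)=(1+o(1))\big(\alpha^2p_t+(\alpha-30)^2+\tfrac18+c_1\big).$$
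The free minimizer therefore has $\hat\Sigma_{11}=\frac18+900p_t/(1+p_t)^2+o(1)$. Likewise $\hat\Sigma_{22}=\frac18+4q_t/(1+q_t)^2+o(1)$. Both eventually lie in $(\frac1{16},226)$.

The required weight is given by $r^TWr=(r_1-k_1r_3)^2+(r_2-k_2r_4)^2+r_3^2+r_4^2$. ∎

From now on $\theta=(\alpha,\beta)$. By Lemmas 3 and 10, Section 4 applies in both cases.

The first two rows of $F(\theta)$ are $(0,f,0,1)$ and $(h,0,1,0)$, where $f=14+A_{12}-\alpha$ and $h=A_{21}-\beta$. The other two rows vanish. Thus $\rho(F)=L^{1/4}$, where $L=f^2h^2$.

The minimizer $\vartheta(z)$ of $J$ depends only on $z=(p,q)$. It lies in the interior of $\Theta$ and is given by
$$A_{12}-\alpha=\frac{(A\Xi)_{12}}{p+\Xi_{22}},\qquad A_{21}-\beta=\frac{(A\Xi)_{21}}{q+\Xi_{11}} .$$
We regard $F,Q,f,h,L$ as functions of $z$ through $\vartheta$. For nominal data,
$$f=14-\frac{30}{1+p},\qquad h=\frac2{1+q}.$$

### *6.3 Dynamics in the Absence of Bursts*

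Suppose $Z=FZF^T+mQ$ for a symmetric matrix $Z$ and a scalar $m$. The entries of $Z$ in rows 3 and 4 equal those of $mQ$. It follows that
$$Z_{11}=f^2Z_{22}+m\nu_1,\qquad Z_{22}=h^2Z_{11}+m\nu_2,$$
where $\nu_1=Q_{11}+2fQ_{24}+Q_{44}>0$ and $\nu_2=Q_{22}+2hQ_{13}+Q_{33}>0$. Hence, for some scalar $\kappa$,
$$(Z_{22},Z_{11},m)=\kappa\,(\nu_2+h^2\nu_1,\ \nu_1+f^2\nu_2,\ 1-L). \tag{8}$$
Define the planar vector field
$$H(z)=(\nu_2+h^2\nu_1,\ \nu_1+f^2\nu_2)-(1-L)z$$
and the region $\mathcal D=\{p\ge0,\ q\ge0,\ L\le1\}$. Let $\mathcal B=[0,C_0]^2$, with $C_0\ge2$ an energy bound valid for all the data under consideration.

*Lemma 11.* For nominal and sufficiently close perturbed data, the only complete orbit of $H$ in $\mathcal D\cap\mathcal B$ is an equilibrium $z_*$. It satisfies $L(z_*)<1$, and the Jacobian of $H$ at $z_*$ has two distinct positive eigenvalues.

*Proof.* For nominal data, $\nu_1=f^2+\frac14$ and $\nu_2=(1-h)^2+\frac14=\frac54-h^2q$. Therefore
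$$\dot q=H_2=\tfrac94f^2+\tfrac14-q,\qquad \dot p=H_1=h^2H_2-(1-L)\big(p-\tfrac54\big).$$
Where $L=1$ we have $H_2=\nu_1+f^2\nu_2>0$. So the only zero in $\mathcal D$ is $z_*=(\frac54,\frac54)$, at which $f=\frac23$ and $h=\frac89$. The Jacobian there has trace $9038/729$ and determinant $473/729$. Its eigenvalues are distinct and positive.

We next find orbits that start arbitrarily near $z_*$ and leave $\mathcal D$. Put $\delta=f-\frac23$ and consider the wedge
$$\mathcal T=\{z\in\mathcal D:\ \delta>0,\ q-\tfrac54<\delta\}.$$
In $\mathcal T$ we have $2f\le1+q<\frac94+\delta$, so $\delta<\frac{11}{12}$. Consequently $f<2$ and $h^2>(\frac{12}{19})^2>\frac38$. Moreover,
$$H_2=3\delta+\tfrac94\delta^2+\tfrac54-q>2\delta,\qquad 0<p-\tfrac54=\frac{9\delta}{4(14-f)}<\frac{3\delta}{16}<\frac{H_2}8 .$$
Hence $H_1>H_2/4$. Since $df/dp=(14-f)^2/30>4$, we get $\dot\delta>\dot q>2\delta$. An orbit starting in $\mathcal T$ thus stays in $\mathcal T$ for as long as it stays in $\mathcal D$. Meanwhile $\delta$ grows exponentially, so the orbit leaves $\mathcal D$.

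Suppose $\mathcal D$ contained a bounded nonconstant complete orbit. Its $\omega$-limit set excludes the source $z_*$, so by the Poincaré–Bendixson theorem it is a periodic orbit in $\mathcal D$. The downward vertical ray from any point outside $\mathcal D$ misses $\mathcal D$. The region enclosed by the periodic orbit therefore lies in $\mathcal D$. This region is invariant and contains a zero of $H$, which must be $z_*$. It then meets $\mathcal T$, a contradiction.

For perturbed data, $H$ and $L$ are $C^1$-close to their nominal versions near $\mathcal B$. Choose a small open neighborhood $U$ of the nominal source. In $U$, each nearby field has exactly one zero, of the stated type, and no other complete orbit.

Suppose that, for data tending to the nominal data, there were complete orbits in $\mathcal D\cap\mathcal B$ with a point outside $U$. By compactness and continuous dependence, the nominal field would have one too. This has been excluded. ∎

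*Lemma 12.* Almost surely, $\|x_t\|^2/t\to0$ implies $z_t\to z_*$.

*Proof.* We follow the limit set method of Benaïm (1996), with a clock that counts energy. Let $\gamma_t=(1+\|x_t\|^2)/(t+1)$ and $\tau_t=\sum_{s<t}\gamma_s$. Then $\gamma_t\to0$ and $\tau_t\to\infty$. On $[\tau_t,\tau_{t+1})$ put
$$Z=\frac{x_tx_t^T}{1+\|x_t\|^2},\qquad m=\frac1{1+\|x_t\|^2}.$$
Then $X_{t+1}-X_t=\gamma_t(Z-mX_t)$. By (5),
$$\int_{\tau_a}^{\tau_b}\big(Z-F_tZF_t^T-mQ_t\big)\,d\tau=\sum_{a\le t<b}\frac{x_tx_t^T-x_{t+1}x_{t+1}^T+D_{t+1}}{t+1}.$$
The right side tends to zero as $a\to\infty$, uniformly in $b$. This follows by summation by parts from $\|x_t\|^2/t\to0$, $\sum\|x_t\|^2/t^2<\infty$ and $\sum_{s\le t}D_s=O(t^{0.6})$.

Take a limit point of $z_t$ and shift the clock along a subsequence that realizes it. Along a further subsequence, the linear interpolations of $X_t$ converge locally uniformly on $\mathbb R$, and $(Z,m)$ converges weak-$*$. By (4), $F_t$ and $Q_t$ converge locally uniformly too. Almost everywhere the limit satisfies
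$$\dot X=Z-mX,\qquad Z=FZF^T+mQ,\qquad Z\succeq0,\quad m\ge0,\quad\operatorname{tr}Z+m=1 .$$
Thus (8) holds with $\kappa$ bounded above and bounded away from zero. Consequently $L\le1$ and $\dot z=\kappa H(z)$. The limit point lies on a complete orbit in $\mathcal D\cap\mathcal B$, so it equals $z_*$. ∎

### *6.4 Avoidance of the Equilibrium*

The next lemma adapts the trap avoidance arguments of Pemantle (1990) and Brandière and Duflo (1996). We give a direct proof because the noise here has memory.

*Lemma 13.* The event $E=\{z_t\to z_*\}$ has probability zero.

*Proof.* Pathwise estimates are on $E$, and finitely many initial terms are absorbed in the errors. On $E$ we have $\theta_t\to\bar\theta=\vartheta(z_*)$, and $F_t$ tends to the Schur matrix $\bar F=F(\bar\theta)$. So $\|x_t\|^2=O(\log t)$ and Lemma 7 applies.

*Step 1: an equation for $z_t$.* Eventually $\theta_t$ is interior, and the normal equations read
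$$A_{12}-\alpha_t=-\frac{\sum_{s<t}y_{2,s}(We_s)_1}{\sum_{s<t}y_{2,s}^2},\qquad A_{21}-\beta_t=-\frac{\sum_{s<t}y_{1,s}(We_s)_2}{\sum_{s<t}y_{1,s}^2}.$$
Up to $O(\log t)$, each of the four sums is $t$ times an affine function of $z_t$, plus a component of a vector martingale $M_t=O(t^{0.6})$. The increments $M_{t+1}-M_t$ are fixed linear combinations of the entries of
$$x_tw_t^T,\quad \xi_tw_t^T,\quad x_t\xi_t^T,\quad y_{t-1}\xi_t^T,\quad \xi_t\xi_t^T-\Xi .$$
In particular they are affine in $w_t$. It follows that
$$\theta_{t-1}=\Psi(z_t,M_t/t)+O(t^{-1}\log t),$$
with $\Psi$ smooth near $(z_*,0)$ and $\Psi(z,0)=\vartheta(z)$.

Let $g=(P_{22},P_{11})\circ\Psi$. By (8) with $m=1$, we have $g(z,0)=z+H(z)/(1-L(z))$. So $G=\partial_zg(z_*,0)$ has two distinct real eigenvalues greater than 1. Put $S_t=t(z_t-z_*)$. By (6),
$$S_t=I_t+M_t'+O(\log^3t),\qquad I_t=\sum_{s<t}\big(g(z_s,M_s/s)-z_*\big), \tag{9}$$
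where $M'_t=O(t^{0.6})$ consists of the entries $(2,2)$ and $(1,1)$ of $\sum_{s<t}\mathcal L_{F_s}(D_{s+1})$.

*Step 2: a rate.* From (9),
$$I_{t+1}-I_t=(G+o(1))I_t/t+O(t^{-0.4}).$$
In a Euclidean norm that makes the eigenvectors of $G$ orthonormal, this gives
$$\frac{\|I_{t+1}\|}{t+1}\ge\frac{\|I_t\|}t-O(t^{-1.4}).$$
Since $I_t/t\to0$, summing from $t$ to infinity yields $I_t=O(t^{0.6})$. Hence $S_t=O(t^{0.6})$ and $\theta_t-\bar\theta=O(t^{-0.4})$.

*Step 3: freezing the noise.* On the whole probability space, let $\bar x_t$ be the state driven by the same noises under the constant gain $K(\bar\theta)$. On $E$, $x_t-\bar x_t=O(t^{-0.4}\sqrt{\log t})$.

Define $\bar M,\bar M'$ like $M,M'$, with $\bar x$ and $\bar\theta$ in place of $x$ and $\theta$. The conditional variances of the increments of $M-\bar M$ and $M'-\bar M'$ sum to $O(t^{0.2}\log t)$. Both differences are therefore $O(t^{0.2})$. Let $G'$ be the derivative of $g$ in its second argument at $(z_*,0)$. Taylor expansion of (9) gives
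$$S_t=\sum_{1\le s<t}\frac{GS_s+G'\bar M_s}{s}+\bar M'_t+O(t^{0.2}).$$
Take $a\ne0$ with $a^TG=\lambda a^T$, so that $\lambda>1$. On the whole space define the $\mathcal G_t$-measurable variables
$$\zeta_t=a^T(S_t+G'\bar M_t/\lambda),\qquad T_t=a^T(\bar M'_t+G'\bar M_t/\lambda),\qquad Y_t=\lambda\sum_{1\le s<t}\frac{\zeta_s}s+T_t .$$
On $E$ we have $Y_t=\zeta_t+O(t^{0.2})=O(t^{0.6})$, and
$$Y_{t+1}=(1+\lambda/t)Y_t+(T_{t+1}-T_t)+O(t^{-0.8}).$$
Let $\Lambda_t=\prod_{1\le s<t}(1+\lambda/s)$, which is of order $t^\lambda$. Divide by $\Lambda_{t+1}$ and sum to infinity. On $E$ this gives
$$U_t+t^{-1/2}Y_t\to0,\qquad\text{where}\quad U_t=t^{-1/2}\Lambda_t\sum_{s\ge t}\frac{T_{s+1}-T_s}{\Lambda_{s+1}} . \tag{10}$$

*Step 4: the future noise cannot be predicted.* The martingale $T_t$ has increments bounded in $L^4$. Given $\mathcal G_t,\xi_t,v_t$, the increment $T_{t+1}-T_t$ is a polynomial of degree two in $w_t$. Its quadratic part is $w_t^T\Omega w_t$, where
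$$\Omega-\bar F^T\Omega\bar F=\operatorname{diag}(a_2,a_1,0,0)\ne0 .$$
Its conditional variance is thus at least $2\operatorname{tr}(\Omega\Sigma)^2>0$. With Burkholder's inequality, we obtain
$$\mathbb E[U_t\mid\mathcal G_t]=0,\qquad\mathbb E[U_t^2\mid\mathcal G_t]\ge c_0>0,\qquad\mathbb E\,U_t^4\le C .$$
Choose $E_t\in\mathcal G_t$ with $\mathbb P(E_t\triangle E)\to0$, and let $[u]_R$ denote $u$ truncated to $[-R,R]$. By (10) and the inequality $u[u]_R\ge u^2-u^4/R^2$,
$$0=\mathbb E\big[1_{E_t}[-t^{-1/2}Y_t]_R\,U_t\big]=\mathbb E\big[1_{E_t}[U_t]_R\,U_t\big]+o(1)\ge c_0\mathbb P(E)-C/R^2+o(1).$$
Letting $t\to\infty$ and then $R\to\infty$ gives $\mathbb P(E)=0$. ∎

### *6.5 Proof of Theorem 9*

Theorem 4 gives the energy bound, and hence $\limsup\|x_t\|^2/t<\infty$. Lemmas 12 and 13 give $\limsup\|x_t\|^2/t>0$.

Suppose that $\limsup\rho(F_t)\le1$ on such a path. Choose times $t_k$ at which $\|x_{t_k}\|^2/t_k$ is bounded away from zero. Along a subsequence, the limits
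$$\psi_j=\lim_k x_{t_k+j}/\sqrt{t_k},\qquad X^{(j)}=\lim_kX_{t_k+j}$$
exist for all $j\in\mathbb Z$. They satisfy
$$\psi_0\ne0,\qquad \sum_j\|\psi_j\|^2\le C_0,\qquad X^{(j+1)}-X^{(j)}=\psi_j\psi_j^T .$$
By (4), the last two components of $\psi_j$ vanish and
$$\psi_{1,j+1}=f_j\psi_{2,j},\qquad\psi_{2,j+1}=h_j\psi_{1,j},$$
where $f_j,h_j$ are $f,h$ evaluated at $X^{(j-1)}$. These coefficients have finite total variation, and $|f_jh_j|\le1$.

If $\lim_{j\to-\infty}|f_jh_j|<1$, the recursion is exponentially stable in the remote past. Its only bounded solution is then zero.

If the limit is 1, then $|f_j|$ and $|h_j|$ are bounded away from zero for $j\le j_0$. The quantity $\mathcal V_j=|h_j|\psi_{1,j}^2+|f_j|\psi_{2,j}^2$ satisfies, for $j<j_0$,
$$\mathcal V_{j+1}\le\big(1+C|f_{j+1}-f_j|+C|h_{j+1}-h_j|\big)\mathcal V_j .$$
Thus $\mathcal V_{j_0}\le C\mathcal V_j$, which tends to zero as $j\to-\infty$, and again $\psi=0$.

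Both cases contradict $\psi_0\neq0$, so $\limsup\rho(F_t)>1$.

Finally, if $\theta_t$ converged, Lemma 6 on the windows $[t,2t)$ would make the limit of $F_t$ Schur. This is impossible. ∎

## 7. DISCUSSION

Under Assumptions 1 and 2, the circle between estimation and stability is broken at the level of average energy. Eventual stability of the gain is a different property. It is guaranteed when one column is unknown, even though the estimate is biased. With two columns it can fail for a stable plant, and even a deadbeat design margin does not restore it. In Theorem 9, feedback based on the biased estimate is the only source of instability.

The obstruction lies in the criterion. Suppose $\Sigma$ is known and the term $\log\det\Pi_\theta$ is dropped from the $t$-MLE, which gives a total least squares criterion. Then $\theta_*$ minimizes $J(\cdot,X)$ for every $X\succeq0$. Whenever the assumptions hold for this criterion, (4) yields $\theta_t\to\theta_*$ for any number of columns.

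We have analyzed exact minimizers and centered noise. The heavy-ball iteration of Somarakis et al. (2020) is not covered. Their quad-copter example has a one-column uncertainty in the state matrix, but it also estimates a disturbance mean, which Theorem 8 does not allow. For the $t$-MLE, Theorem 8 remains conditional on Assumption 2. We have not determined the spacing of the bursts, nor which multi-column models are free of them.

## REFERENCES

Anderson, B.D.O. (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica*, 21(3), 247–258.

Åström, K.J., Borisson, U., Ljung, L., and Wittenmark, B. (1977). Theory and applications of self-tuning regulators. *Automatica*, 13(5), 457–476.

Bartos, M., Köhler, J., Dörfler, F., and Zeilinger, M.N. (2025). Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters. arXiv:2511.08236.

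Benaïm, M. (1996). A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, 34(2), 437–472.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'I.H.P. Probabilités et Statistiques*, 32(3), 395–427.

Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84(3), 1093–1130.

Esponda, I., Pouzo, D., and Yamamoto, Y. (2019). Asymptotic behavior of Bayesian learners with misspecified models. arXiv:1904.08551.

Guo, L. and Chen, H.F. (1991). The Åström–Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. *IEEE Transactions on Automatic Control*, 36(7), 802–812.

Kjellqvist, O. and Rantzer, A. (2022). Learning-enabled robust control with noisy measurements. arXiv:2202.08363.

Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

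Ljung, L. and Wittenmark, B. (1976). On a stabilizing property of adaptive regulators. In *Preprints of the 4th IFAC Symposium on Identification and System Parameter Estimation*, Tbilisi.

Modares, H. (2026). Data-driven LQR with uncertainty refinement and domain randomization, Part I: Certified uncertainty refinement. arXiv:2610.33790.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2), 698–712.

Praly, L., Lin, S.F., and Kumar, P.R. (1989). A robust adaptive minimum variance controller. *SIAM Journal on Control and Optimization*, 27(2), 235–266.

Simchowitz, M., Mania, H., Tu, S., Jordan, M.I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. In *Conference on Learning Theory*.

Söderström, T. (2007). Errors-in-variables methods in system identification. *Automatica*, 43(6), 939–958.

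Somarakis, C., Matei, I., Zhenirovskyy, M., de Kleer, J., Chowdhury, S., and Rai, R. (2020). Joint identification and control in hybrid linear systems. In *Preprints of the 21st IFAC World Congress*, Berlin.

Tsakalis, K.S. (1997). Bursting scenaria in adaptive algorithms: Performance limitations and some remedies. *Kybernetika*, 33(1), 17–40.

Xu, S. and Li, C. (2019). On instability of LS-based self-tuning systems with bounded disturbances. arXiv:1901.02128.
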